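# Optimal False Alarm Exponents for Score-Based Quickest Change Detection in Markov Transition Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truncated conditional-score CUSUM procedure of Chen, Banerjee, and Tarokh. Under Doeblin's condition with constants $(l,\lambda)$, they proved that the mean time to false alarm grows exponentially in the threshold, with an exponent of order $(\lambda/l)^2$. We determine the best possible exponent, within a factor of 8 for all $\lambda\le 1/2$ and with the exact constant as $\lambda\to0$. Let $M$ be the truncation level and $-\delta$ the stationary drift. Under their hypotheses, the optimal exponent is asymptotic to $\lambda\delta/(lM^2)$. Exact Hyvärinen score differences have nonpositive drift at every state. When truncation preserves this property, the optimal exponent is much larger: it is asymptotic to $(\kappa/M)\sqrt{2\lambda/l}$, where $\kappa^2=(\delta/M)^{1+\kappa}$. We also find the transition between these two laws, give an exponential bound that needs neither truncation nor Doeblin's condition, and identify the optimal delay guarantee for slowly mixing chains.

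## I. Introduction

In quickest change detection, an observer must react to a change in the law of a data stream with little delay and few false alarms. When likelihoods are available, the standard tool is the CUSUM algorithm [2], [3], [4]. When they are not, log-likelihood ratios can be replaced by differences of Hyvärinen scores [5], [6]; see [7] for a recent development.

Chen, Banerjee, and Tarokh [1] extended this method to Markov data. Suppose the pre-change kernel satisfies Doeblin's condition with constants $(l,\lambda)$, and the score difference, truncated at $\pm M$, has stationary mean $-\delta$. Their main theorem states that, for thresholds $b>\mu$,

$$
\mathbb E_\infty[T(b)]\ge \frac{2\sqrt2}{3}\exp\Big(\frac{4\delta(b-\mu)}{\mu^2}\Big),\qquad \mu=\frac{2(l+2)M}{\lambda}. \tag{1}
$$

Here we have substituted $(l+1,\lambda)$ for the Doeblin constants of the chain of consecutive pairs. With $\tau=l/\lambda$, the exponent in (1) has order $\tau^{-2}$.

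The proof of (1) uses the Hoeffding inequality of Glynn and Ormoneit [8]. Related bounds for kernel statistics appear in [9], [10], [11]. Later concentration inequalities [12], [13], [14], [15] have variance proxies linear in the mixing or relaxation time, and inserting them in the same proof gives an exponent of order $\tau^{-1}$. For a fully specified chain, the exact exponent is the positive root of a limiting cumulant generating function [16], [17]. That root depends on the entire kernel, which is unknown in the present setting.

We ask for the largest exponent that can be guaranteed. The answer depends on a quantity that (1) does not use: an upper bound $\eta\in[0,M]$ on the drift *conditional on the current state*. The hypotheses of [1] correspond to $\eta=M$. Exact scores that are not clipped from below have $\eta=0$.

Our contributions are as follows.

- **The optimal exponent.** For all $\lambda\le1/2$, up to absolute constants, it equals
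$$
\min\Big\{\frac{\delta}{M^2},\ \sqrt{\frac{\delta}{\tau M^3}},\ \frac{\delta}{\tau\eta M}\Big\}.
$$
The lower bounds hold for every threshold and initial state, and they imply (1) (Theorems V.3 and VI.4).
- **Exact constants.** We find the asymptotic value of the optimal exponent as $\lambda\to0$, over the whole range of $\eta$ (Theorem VI.4). For $\eta=0$ its order is $\tau^{-1/2}$, which no inequality based only on the range, the stationary mean, and the Doeblin constants can reach. In this regime the worst case is a random walk with a barrier, rather than the two-state chain that is extremal in [12], [14].
- **Weaker hypotheses.** We prove an exponential bound for the untruncated rule under a drift condition implied by geometric ergodicity (Theorem V.4).
- **The optimal delay guarantee.** Under the hypotheses of [1], a recentered score-based CUSUM has a first-order delay guarantee that no stopping rule improves by more than a factor $1+O(\lambda)$ (Theorem VII.1).

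Sections II–IV describe the scores, the model, and the stopping rules. Section V proves the false alarm bounds, and Section VI determines the optimal exponent. Section VII treats the delay, and Section VIII compares the bounds numerically.

## II. Conditional Score and Drift Properties

Let $p(y|x)$ and $q(y|x)$ be transition densities on an open set $\mathbb X\subseteq\mathbb R^d$. Following [1], define

$$
S_H(y,x;p)=\tfrac12\|\nabla_y\log p(y|x)\|^2+\Delta_y\log p(y|x),\qquad s(x,y)=S_H(y,x;p)-S_H(y,x;q).
$$

Write $\mathbb E_x$ for expectation under the kernel $p$ started at $X_0=x$. Under the regularity conditions of [5], integration by parts gives

$$
\mathbb E_x[s(x,X_1)]=-D_F(x),\qquad D_F(x)=\tfrac12\mathbb E_x\|\nabla_y\log p-\nabla_y\log q\|^2 .
$$

The drift is therefore nonpositive at each state.

Let $\varphi(z)=\max\{-M,\min\{z,M\}\}$, and allow the two scores to be replaced by learned vector fields $\psi_p,\psi_q$. The same integration by parts, together with $\varphi(z)\le z+(-z-M)^+$, gives

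$$
\mathbb E_x[\varphi(s)]\le \tfrac12\mathbb E_x\|\psi_p-\nabla_y\log p\|^2+\mathbb E_x(-s-M)^+ . \tag{2}
$$

A positive conditional drift can thus come only from error in the pre-change score or from clipping the lower tail. For Gaussian kernels with a common covariance and exact scores, $s$ is conditionally Gaussian with nonpositive mean. In that case $\mathbb E_x[\varphi(s)]\le0$ for every $M$.

## III. Change Point Model Formulation

Let $P,Q$ be the kernels with densities $p,q$, and let $\pi$ be the stationary law of $P$. We take $X_0\sim\pi$. The transition to $X_n$ follows $P$ for $n<\nu$ and $Q$ for $n\ge\nu$. The mean time to false alarm of a stopping time $T$ is $\mathbb E_\infty[T]$. For the delay we use Lorden's criterion,

$$
\mathrm{WADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid X_0,\dots,X_{\nu-1}].
$$

**Assumption III.1 (Doeblin's condition).** For some integer $l\ge1$, some $\lambda\in(0,1)$, and some probability measure $\phi$, we have $P^l(x,\cdot)\ge\lambda\phi$ for all $x$. We put $\tau=l/\lambda$.

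The next lemma is standard; compare [8]. Write $\operatorname{osc}g=\sup g-\inf g$.

**Lemma III.2 (Poisson equation).** Under Assumption III.1, for each bounded measurable $g$ there is a function $h$ with $h-Ph=g-\pi(g)$ and $\operatorname{osc}h\le\tau\operatorname{osc}g$.

*Proof.* The minorization gives $\operatorname{osc}P^jg\le(1-\lambda)^{\lfloor j/l\rfloor}\operatorname{osc}g$. Take $h=\sum_{j\ge0}(P^jg-\pi(g))$. ∎

## IV. Score-Based Change Detection in Markov Processes

Put $Z_n=\varphi(s(X_{n-1},X_n))$ and $S_n=Z_1+\dots+Z_n$. For $b>0$, the truncated rule of [1] is

$$
T(b)=\inf\Big\{n\ge1:\max_{1\le k\le n}(S_n-S_{k-1})\ge b\Big\}.
$$

The untruncated rule $\tilde T(b)$ uses $s$ in place of $\varphi(s)$. Let $a(x)=\mathbb E_xZ_1$.

**Assumption IV.1 (Drift).** For some $\delta\in(0,M)$ and $\eta\in[0,M]$, we have $\pi(a)\le-\delta$ and $a(x)\le\eta$ for all $x$.

The second condition is empty when $\eta=M$, and (2) supplies smaller values of $\eta$. Define the *optimal false alarm exponent* by

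$$
\theta^\star=\theta^\star(l,\lambda,M,\delta,\eta)=\inf\ \liminf_{b\to\infty}\frac{\log\mathbb E_\infty[T(b)]}{b}.
$$

The infimum runs over all state spaces and pairs $(p,q)$ satisfying Assumptions III.1 and IV.1.

Our lower bounds use only that $Z_n$ is a measurable function of $(X_{n-1},X_n)$ satisfying these assumptions, so they cover learned scores. Our upper bounds come from exact scores of smooth densities in dimension two. In proofs about the truncated rule we rescale so that $M=1$.

## V. Analysis of False Alarms

### A. Supermartingale Inequalities for Markov Chains

The first lemma is the classical Shiryaev–Roberts argument [18] with a weight on the state. It allows unbounded increments.

**Lemma V.1.** Suppose that $\theta>0$, that $U\ge\underline U>0$, and that

$$
\mathbb E_x[e^{\theta Z_1}U(X_1)]\le U(x)\quad\text{for all }x. \tag{3}
$$

If $U\le\overline U$, then $\mathbb E_x[T(b)]\ge(\underline U/\overline U)e^{\theta b}$. If only $\sup_n\mathbb E_xU(X_n)\le\overline U$, the same bound holds with an extra factor $1/2$.

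*Proof.* Let $R_0=0$ and $R_n=(1+R_{n-1})e^{\theta Z_n}$. By (3), $R_nU(X_n)-\sum_{j<n}U(X_j)$ is a supermartingale. At $T=T(b)$ we have $R_T\ge e^{\theta b}$. Stopping at $T\wedge n$ gives

$$
\underline Ue^{\theta b}\,\mathbb P_x(T\le n)\le\mathbb E_x\sum_{j<T\wedge n}U(X_j).
$$

In the first case the right side is at most $\overline U\,\mathbb E_xT$, and we let $n\to\infty$. In the second case $\mathbb P_x(T\le n)\le n\varepsilon$ with $\varepsilon=\overline Ue^{-\theta b}/\underline U$. Hence $\mathbb E_xT\ge\sum_{n\ge0}(1-n\varepsilon)^+\ge1/(2\varepsilon)$. ∎

**Lemma V.2.** Let Assumption III.1 hold. Suppose $w(x,y)\in[1-\alpha_-,1+\alpha_+]$, where $\alpha_\pm>0$, and

$$
1-\mathbb E_\infty[w(X_0,X_1)]\ge\tau\alpha_+\alpha_- .
$$

Then some $U:\mathbb X\to[1-\tau\alpha_+,1+\tau\alpha_-]$ satisfies $\mathbb E_x[w(x,X_1)U(X_1)]\le U(x)$ for all $x$.

*Proof.* Apply Lemma III.2 to $g(x)=\mathbb E_xw(x,X_1)$. Add a constant to $h$ so that $-\tau\alpha_+\le h\le\tau\alpha_-$. Then $(w(x,y)-1)h(y)\le\tau\alpha_+\alpha_-$ for all $x,y$. With $U=1+h$,

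$$
\mathbb E_x[wU(X_1)]\le g(x)+Ph(x)+\tau\alpha_+\alpha_-=h(x)+\pi(g)+\tau\alpha_+\alpha_-\le U(x).\qquad∎
$$

We also use a Cauchy–Schwarz step that is familiar from decoupling [19]. If $\mathbb E_xe^{tZ_1}\le w(x)$ and $w\,PU\le U$ with $U>0$, then

$$
\mathbb E_x\big[e^{tZ_1/2}\sqrt{U(X_1)}\big]\le\sqrt{w(x)PU(x)}\le\sqrt{U(x)} . \tag{4}
$$

### B. Exponential Lower Bounds on Time to False Alarm

**Theorem V.3.** Under Assumptions III.1 and IV.1, the following bounds hold for all $x$ and all $b>0$.

(a) With $\theta_1=\dfrac2M\operatorname{artanh}\dfrac{\delta}{(2\tau+1)M}$,
$$
\mathbb E_x[T(b)]\ge\frac{M-\delta}{M+\delta}\,e^{\theta_1(b+M)} .
$$

(b) With $u$ the positive root of $u+2\tau u(u+\eta/M)=\delta/M$,
$$
\mathbb E_x[T(b)]\ge\sqrt{\frac{1-\delta/M}{1+2\tau u}}\;e^{ub/M}.
$$

*Proof.* For $|z|\le1$, $t>0$, and $v=\tanh(t/2)$, convexity gives

$$
e^{tz}\le\cosh t+z\sinh t=1+\frac{2v(v+z)}{1-v^2}. \tag{5}
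$$

(a) Take $t=\theta_1$, so that $v=\delta/(2\tau+1)$. Let $w=e^{tZ_1}$, $\alpha_+=2v/(1-v)$, and $\alpha_-=2v/(1+v)$. By (5),

$$
1-\mathbb E_\infty w\ge\frac{2v(\delta-v)}{1-v^2}=\tau\alpha_+\alpha_- .
$$

Lemma V.2 gives (3) with $\underline U=(1-\delta)/(1-v)$ and $\overline U=(1+\delta)/(1+v)$. Their ratio is $e^t(1-\delta)/(1+\delta)$, and Lemma V.1 applies.

(b) Take $v=u$ and $w(x)=\cosh t+a(x)\sinh t$. By (5), $\mathbb E_xe^{tZ_1}\le w(x)$, and we may take $\alpha_+=2u(u+\eta)/(1-u^2)$ and $\alpha_-=2u$. The equation for $u$ gives

$$
\tau\alpha_+=\frac{\delta-u}{1-u^2}\le\delta,\qquad 1-\pi(w)\ge\frac{2u(\delta-u)}{1-u^2}=\tau\alpha_+\alpha_- .
$$

Lemma V.2 yields $U$ with values in $[1-\delta,1+2\tau u]$ and $wPU\le U$. Apply (4) and Lemma V.1, and note that $t/2=\operatorname{artanh}u\ge u$. ∎

*Remark.* Part (a) implies (1) for every $b>\mu$. Apply it with $\delta/3$ in place of $\delta$, and put $\epsilon=\delta/(3M)\le 1/3$. Since $\mu\ge(2\tau+4)M$, we have $\theta_1\ge4\delta/\mu^2$ and $\theta_1(\mu+M)\ge2\epsilon$. Finally, $e^{2\epsilon}(1-\epsilon)/(1+\epsilon)\ge e^{2/3}/2>2\sqrt2/3$.

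### C. Removing Truncation and Doeblin's Condition

No guarantee for $\tilde T(b)$ is given in [1]. We obtain one when the chain returns quickly to states at which the two kernels differ.

**Theorem V.4.** Suppose there are a bounded function $D\ge0$, a finite function $V\ge1$, and constants $\sigma,t_0,L>0$ and $r\in(0,1)$ such that, for all $x$,

$$
\mathbb E_xe^{ts(x,X_1)}\le1-tD(x)+t^2\sigma^2/2\quad(0\le t\le t_0), \tag{6}
$$

$$
PV(x)\le(1-r)V(x)+LD(x). \tag{7}
$$

Put $t=\min\{t_0,\sqrt r/\sigma,r/(2L\sigma^2)\}$. Then

$$
\mathbb E_x[\tilde T(b)]\ge\frac{e^{tb/2}}{2\sqrt{2L/t+V(x)+L\|D\|_\infty/r}} .
$$

*Proof.* Let $\alpha=t^2\sigma^2/2$ and $C=(1+\alpha)L/t$. Then $\alpha\le r/2$, $C\le 2L/t$, and $C\alpha\le r/2$. Put $U=C+V$ and $w=1-tD+\alpha$. By (7),

$$
wPU\le C(1+\alpha-tD)+(1+\alpha)\big((1-r)V+LD\big)\le C+\frac r2+\Big(1-\frac r2\Big)V\le U .
$$

Also, (7) gives $P^nV\le V+L\|D\|_\infty/r$. Apply (4), Jensen's inequality, and the second part of Lemma V.1 to $\sqrt U\ge1$. ∎

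*Remark.* Geometric ergodicity implies (7) whenever $\pi(D)>0$. Indeed, suppose that $V_0\ge1$ satisfies

$$
PV_0\le(1-r_0)V_0+L_0,\qquad \sum_{j\ge0}|P^jD-\pi(D)|\le C_0V_0 .
$$

The function $g=\frac1n\sum_{j<n}\sum_{i<j}P^i(\|D\|_\infty-D)$ is bounded and nonnegative, and $Pg-g\le D-\pi(D)+C_0V_0/n$. Take $L=L_0/\pi(D)$, $n\ge2LC_0/r_0$, and $V=V_0+Lg$. Then $PV\le V-r_0V_0/2+LD$. Since $V/V_0$ is bounded, (7) follows.

*Remark.* Condition (6) holds for Gaussian kernels with arbitrary mean maps and fixed covariances, the type simulated in [1]. There $s+D_F(x)$ is a centered quadratic polynomial in the Gaussian noise. Its quadratic part does not depend on $x$, and its linear coefficient has squared norm $O(D_F(x))$. Thus $\log\mathbb E_xe^{ts}\le-tD_F+Ct^2(1+D_F)$ for small $t$, uniformly in $x$. This gives (6) with $D=\min\{D_F/2,1\}$.

## VI. The Optimal False Alarm Exponent

### A. Random Walks with a Barrier

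Let $\beta=1-(1-\lambda)^{1/l}$. Let $N$ have the law $\mathbb P(N=n)=\beta(1-\beta)^n$, $n\ge0$, with mean $m=(1-\beta)/\beta$. Bernoulli's inequality gives

$$
(1-\lambda)\tau\le m\le\tau. \tag{8}
$$

For $K\in\{0,1,\dots,\infty\}$, the *barrier walk* $S^K$ starts at 0 and is independent of $N$. It takes independent $\pm1$ steps of mean $\eta$ until it reaches $-K$. All its later steps equal $-1$.

The barrier is reached by time $N$ with probability $\rho^K$, where $\rho=e^{-\omega}$. Conditioning on the first step shows that $\omega$ is the positive root of

$$
\cosh\omega-\eta\sinh\omega=1+1/m. \tag{9}
$$

For $\eta=1$ we set $\omega=\infty$ and $0^0=1$. In all cases $\omega\ge2\eta$.

For $\theta>0$, put $\alpha_+=\cosh\theta+\eta\sinh\theta-1$ and $\alpha_-=1-e^{-\theta}$. When $m\alpha_+<1$, define

$$
B=\frac1{1-m\alpha_+},\qquad A=\frac1{1+m\alpha_-},\qquad \zeta=1+\frac\theta\omega .
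$$

Since $N$ is memoryless, reaching the barrier replaces a continuation with exponential moment $B$ and mean $m\eta$ by one with exponential moment $A$ and mean $-m$. Therefore

$$
\mathbb Ee^{\theta S^K_N}=B-(B-A)(\rho^K)^\zeta,\qquad \mathbb ES_N^K=m\big(\eta-(1+\eta)\rho^K\big). \tag{10}
$$

The mean equals $-m\delta$ when $\rho^K$ equals

$$
f=\frac{\delta+\eta}{1+\eta}\in[\delta,1).
$$

### B. Realization by Hyvärinen Scores

**Lemma VI.1.** Let $a_0\in(-1,1)$ and $\varepsilon>0$. There are smooth positive densities $p_0,q_0$ on $\mathbb R$, with bounded scores and exponential tails, such that the law of $\varphi(s)$ under $p_0$ is within $\varepsilon$ in total variation of the law on $\{\pm1\}$ with mean $a_0$. We may also require either that $\mathrm{KL}(q_0\|p_0)\le\varepsilon$ or, if $a_0<0$, that $|s|\le1$.

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $-(1+a_0)$ on $(-\infty,-\varepsilon']$ and to $1-a_0$ on $[\varepsilon',\infty)$. Define $(\log p_0)'=-\chi$ and $q_0(y)\propto p_0(y)e^{ty}$, where $0<t<1-a_0$. Then

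$$
s=t\chi-t^2/2 .
$$

This is a positive constant on the right half-line and a negative constant on the left one. As $\varepsilon'\to0$, the $p_0$-masses of these half-lines tend to $(1\pm a_0)/2$.

Rescaling $y$ multiplies $s$ by any chosen positive constant. It preserves the masses and the Kullback–Leibler divergence. For the first option, take $t$ small and rescale until $|s|\ge1$ on both half-lines. For the second, take $t=-2a_0$. The two constants are then $\pm t$, and we rescale them to $\pm1$. ∎

We combine such pairs into *labelled chains*. Give each label in a countable set its own open interval, disjoint from the others, and a standard smooth bump density on it. Give each label also a pair from Lemma VI.1. The state space is $\mathbb R$ times the union of the intervals.

A transition first draws a label, with probabilities that may depend on the current state. It then draws the second coordinate from that label's bump. Independently, it draws the first coordinate from that label's $p_0$ under $P$, or from its $q_0$ under $Q$. The label probabilities do not affect the scores, and the bump terms cancel in $s$. Hence $s$ is the score difference of Lemma VI.1 for the new label.

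Suppose that at each step, with probability $\beta$, the label is *refreshed* from a fixed law. Then Assumption III.1 holds. Indeed, some refresh occurs within $l$ steps with probability $\lambda$, and on that event the law of $X_l$ does not depend on $X_0$.

**Lemma VI.2 (Upper bound).** Let $\theta>0$. Suppose that an independent, possibly random, barrier $K$ satisfies $\mathbb ES_N^K<-m\delta$ and $\mathbb Ee^{\theta S_N^K}\in(1,\infty]$. Then $\theta^\star\le\theta$.

*Proof.* Use the labels $0,1,\dots,\infty$, refreshed from the law of $K$. In the absence of a refresh, label 0 stays fixed, and a label $k\ge1$ moves to $k\pm1$ according to the sign of the current increment.

For label 0, take $a_0$ slightly above $-1$. For all other labels, use one pair with $a_0$ slightly below $\eta$. For small $\varepsilon$, every label has mean increment below $\eta$, so $a(x)\le\eta$. If $\eta=0$, we may also arrange that $|s|\le1$.

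The sums $G_1,G_2,\dots$ of the increments over successive refresh cycles are i.i.d. As the approximations improve, their law converges in total variation to that of $S_N^K$ given $N\ge1$. The means converge too, since $|G_1|$ is bounded by the cycle length, whose law is fixed. By Fatou's lemma we can therefore fix a model with

$$
\pi(a)=\beta\,\mathbb EG_1<-\delta,\qquad \mathbb Ee^{\theta G_1}>1 .
$$

Choose $C$ such that $G_i'=\min\{G_i,C\}$ still satisfies $\mathbb Ee^{\theta G_1'}>1$. Since $\mathbb EG_1'<0$, some $\theta'\in(0,\theta)$ satisfies $\mathbb Ee^{\theta'G_1'}=1$. Under the law tilted by $e^{\theta'G'_1}$, the variable $G_1'$ has a positive mean $m'$.

For large $b$, the tilted partial sums reach $b$ within $n=\lceil2b/m'\rceil$ cycles with probability at least $1/2$. Changing measure at the passage time, the original probability is at least $\frac12e^{-\theta'(b+C)}$. Such a passage forces an alarm, and disjoint groups of $n$ cycles are independent. Wald's identity gives $\mathbb E_\infty[T(b)]=O(be^{\theta'b})$. ∎

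### C. Barrier Walks Are Asymptotically the Worst Case

**Lemma VI.3 (Lower bound).** Let $\theta>0$ satisfy $m\alpha_+<1$, and put $\Gamma=B-(B-A)f^\zeta$. If

$$
\Gamma+4Bl(\theta+\zeta/m)\le1, \tag{11}
$$

then $\theta^\star\ge\theta$.

*Proof.* We first solve a control problem with a Lagrange multiplier for the stationary drift. We then compare an arbitrary chain with its solution.

*Step 1: the control problem.* Put

$$
\xi=\frac{(B-A)\zeta f^{\zeta-1}}{m(1+\eta)}\in\Big(0,\frac{B\zeta}m\Big],\qquad F(z)=e^{\theta z}-\xi z .
$$

A controller starts a walk at $z\in\mathbb R$. At each time it chooses either a step $-1$ or a $\pm1$ step of mean $\eta$. It receives $F$ of the position at the independent time $N$. The Bellman equation is

$$
W(z)=\beta F(z)+(1-\beta)\max\Big\{W(z-1),\ \tfrac{1+\eta}2W(z+1)+\tfrac{1-\eta}2W(z-1)\Big\}. \tag{12}
$$

The right side is a contraction in the supremum norm with weight $e^{\theta z}+|z|+2/\beta$. Its modulus is at most $\max\{(1-\beta)(1+\alpha_+),1-\beta/2\}<1$. Its fixed point $W$ is therefore the value function, and choosing a maximizer in (12) is optimal.

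The contraction preserves convexity, so $W$ is convex. Also $W\ge\inf F>-\infty$. Under every strategy, the displacement at time $N$ has exponential moment at most $B$. Hence

$$
|W(z)-W(z')|\le B|e^{\theta z}-e^{\theta z'}|+\xi|z-z'|. \tag{13}
$$

The step $-1$ is optimal exactly when $W(z+1)\le W(z-1)$. By convexity, these $z$ form a lower half-line, possibly empty or all of $\mathbb R$. The optimal walk from 0 is thus a barrier walk. By (10), $W(0)$ is the value at some $y\in[0,1]$ of

$$
B-(B-A)y^\zeta-\xi m\big(\eta-(1+\eta)y\big).
$$

This function is concave, and by the choice of $\xi$ its derivative vanishes at $f$. Therefore

$$
W(0)\le\Gamma+\xi m\delta. \tag{14}
$$

*Step 2: one block of an arbitrary chain.* Take any model satisfying the assumptions. Since $W$ is convex, $|Z_1|\le1$, and $a(x)\le\eta$, equation (12) gives

$$
W(z)\ge\beta F(z)+(1-\beta)\mathbb E_xW(z+Z_1).
$$

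Iterating $l$ times, and using $|S_j|\le l$ for $j\le l$, we obtain

$$
W(z)\ge\lambda\big(e^{-\theta l}e^{\theta z}-\xi z-\xi l\big)+(1-\lambda)\mathbb E_xW(z+S_l). \tag{15}
$$

We now use Nummelin splitting [20, Ch. 5]. Divide time into blocks of length $l$. Given the path, independently mark each block from $x$ to $y$ with probability $\lambda\,\frac{d\phi}{dP^l(x,\cdot)}(y)$. Given the past, a block is marked with probability $\lambda$, and the endpoint of a marked block has law $\phi$.

Let $J$ indicate that the first block is marked. Since $\mathbb E_x(\lambda-J)=0$, the quantity $\mathbb E_x[(\lambda-J)W(z+S_l)]$ is at most $\lambda$ times the oscillation of $W$ on $[z-l,z+l]$. Combining this with (13) and (15) gives

$$
W(z)\ge\lambda\big(Ce^{\theta z}-\xi z-3\xi l\big)+\mathbb E_x[(1-J)W(z+S_l)], \tag{16}
$$

where $C=e^{-\theta l}-2B\sinh(\theta l)$. By (11), together with $B\ge1$ and $\Gamma>0$,

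$$
e^{-\theta l}C\ge1-4Bl\theta>0. \tag{17}
$$

*Step 3: one regeneration cycle.* Let $G$ be the sum of the increments before the first marked block, and put $U(x)=\mathbb E_xe^{\theta G}$. Iterate (16) from $z=0$. The remainder after $n$ blocks is at least $(1-\lambda)^n\inf F$, and $\mathbb E_x|G|\le\tau$. Letting $n\to\infty$ gives

$$
C\,U(x)\le W(0)+\xi\,\mathbb E_xG+3\xi l. \tag{18}
$$

In particular, $U$ is bounded. Also $U\ge\lambda$.

Let $h$ be given by Lemma III.2 for $g=a$. The sequence $S_{jl}+h(X_{jl})-jl\pi(a)$ is a martingale with bounded increments, in the filtration generated by the chain and the marks. Start from $\phi$ and stop at the end of the first marked block. The elapsed time has mean $\tau$ and the final state has law $\phi$, so the stopped sum has mean $\tau\pi(a)$. Removing the last block gives $\mathbb E_\phi G\le l-\delta\tau$.

Integrate (18) against $\phi$. By (14), (8), (11), and (17),

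$$
C\,\phi(U)\le\Gamma+4\xi l\le1-4Bl\theta\le e^{-\theta l}C .
$$

Thus $e^{\theta l}\phi(U)\le1$.

*Step 4: conclusion.* Write $P_\theta g(x)=\mathbb E_x[e^{\theta Z_1}g(X_1)]$. The Markov property gives $U(x)=\lambda+\mathbb E_x[(1-J)e^{\theta S_l}U(X_l)]$. Hence

$$
P_\theta^lU\le U-\lambda+\lambda e^{\theta l}\phi(U)\le U .
$$

The function $\sum_{j<l}P_\theta^jU$ therefore satisfies (3). It is bounded and at least $\lambda$, so Lemma V.1 applies. ∎

### D. The Optimal Exponent

**Theorem VI.4.**

(a) If $\lambda\le1/2$, then $u/M\le\theta^\star\le8u/M$, with $u$ as in Theorem V.3(b).

(b) If $\eta=M$, which is the setting of [1], then for all $l$ and $\lambda$,
$$
\frac2M\operatorname{artanh}\frac{\delta/M}{2\tau+1}\le\theta^\star\le\frac2M\operatorname{artanh}\frac{\delta/M}{2(1-\lambda)\tau+1}.
$$

For (c) and (d), fix $l,M,\delta$ and let $\lambda\to0$. The parameter $\eta$ may vary with $\lambda$.

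(c) If $\eta\sqrt\tau\to\infty$, then $\theta^\star\sim\dfrac{\delta}{\tau\eta M}$.

(d) If $(\eta/M)\sqrt{\tau/2}\to\eta_0\in[0,\infty)$, then $\theta^\star\sim\dfrac\kappa M\sqrt{\dfrac2\tau}$, where $\kappa$ is the unique positive root of
$$
\kappa^2+2\eta_0\kappa=(\delta/M)^{1+\kappa(\sqrt{1+\eta_0^2}-\eta_0)} . \tag{19}
$$
In particular, $\kappa^2=(\delta/M)^{1+\kappa}$ when $\eta=0$.

*Proof.* Put $v=\tanh(\theta/2)$. By (5), $f\alpha_--(1-f)\alpha_+=\alpha_-(\delta-v)/(1-v)$. When $m\alpha_+<1$, we also have $B-1=m\alpha_+B$ and $1-A=m\alpha_-A$. These identities give

$$
B-(B-A)f-1=B(1-A)\Big(m\alpha_+-\frac{\delta-v}{1-v}\Big). \tag{20}
$$

The last factor increases with $v$. It vanishes at the root $u'\in(0,\delta)$ of

$$
2mu'(u'+\eta)=(1+u')(\delta-u'). \tag{21}
$$

Suppose $v>u'$. Let $K=0$ with probability slightly above $f$, and $K=\infty$ otherwise. Then $\mathbb ES_N^K<-m\delta$. The exponential moment exceeds 1 by (20), or is infinite if $m\alpha_+\ge1$. Lemma VI.2 therefore gives

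$$
\theta^\star\le2\operatorname{artanh}u'. \tag{22}
$$

(a) The lower bound is Theorem V.3(b). By (8), $m\ge\tau/2\ge1$, so (21) gives $u'\le1/\sqrt3$. It also shows that $y=u'/(2(1+u'))$ satisfies $y+2\tau y(y+\eta)\le\delta$. Hence $y\le u$ and $u'\le3.2u$. On $[0,1/\sqrt3]$ we have $2\operatorname{artanh}u'\le2.3u'$, so (22) gives the upper bound.

(b) The lower bound is Theorem V.3(a). For $\eta=1$, equation (21) gives $u'=\delta/(2m+1)$. Now use (8) and (22).

(c) Fix $y>0$ and take $\theta=y\delta/(\tau\eta)$. Then $\theta/\eta\to0$, so $\theta\to0$ and $m\alpha_+\to y\delta$. If $y>1$, then eventually $v>u'$, and so $\theta^\star\le\theta$.

Now let $y<1$. Then $B$ stays bounded. Since $\liminf m\alpha_-\ge y\delta$, the factor $1-A$ stays away from zero. Since $\omega\ge2\eta$, we have $\zeta\to1$ and $f^\zeta-f\to0$. By (20), $\limsup\Gamma<1$. Thus (11) holds eventually, and $\theta^\star\ge\theta$.

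(d) The left side of (19) increases from 0 to infinity. The right side is positive, decreasing, and less than 1. So the root is unique and satisfies $\kappa^2+2\eta_0\kappa<1$.

Take $\theta=y\sqrt{2/\tau}$, where $y>0$ and $y^2+2\eta_0y<1$. Then $m\alpha_+\to y^2+2\eta_0y$, $A\to0$, and $f\to\delta$. Expanding (9) gives $\omega\sqrt{\tau/2}\to\eta_0+\sqrt{1+\eta_0^2}$. Hence $\zeta$ stays bounded and

$$
\Gamma\to\frac{1-\delta^{\,1+y(\sqrt{1+\eta_0^2}-\eta_0)}}{1-y^2-2\eta_0y}. \tag{23}
$$

If $y<\kappa$, this limit is below 1, and Lemma VI.3 gives $\theta^\star\ge\theta$ eventually.

If $y>\kappa$, let $K$ be the largest integer with $\rho^K>f$. Since $\rho\to1$, we have $\rho^K\to\delta$. By (10), $\mathbb ES_N^K<-m\delta$, and $\mathbb Ee^{\theta S_N^K}$ tends to the limit in (23), which exceeds 1. Lemma VI.2 gives $\theta^\star\le\theta$ eventually. ∎

*Remark.* In the equation defining $u$, each of the three terms $u$, $2\tau u^2$, and $2\tau u\eta/M$ is at most $\delta/M$, and one of them is at least $\delta/(3M)$. Part (a) therefore gives the three-term minimum stated in the Introduction. For $\eta=0$ the examples have $|s|\le M$, so the square-root law is sharp even when truncation is inactive.

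## VII. Analysis of Detection Delay

In this section we take $\eta=M$, as in [1]. We assume that $Q$ satisfies Doeblin's condition with its own constants, whose ratio $l/\lambda$ we denote by $\tau_Q$. We also assume that the stationary mean of $Z_n$ under $Q$ is at least $I\in(0,M)$. For $c\in(-\delta,I)$, let $T_c(b)$ be the CUSUM rule with increments $Z_n-c$, so that $T_0=T$. Put

$$
\Psi=\sin^2\Big(\tfrac12\arcsin\tfrac\delta M+\tfrac12\arcsin\tfrac IM\Big).
$$

For the converse we use Lai's bound [4, Theorem 1]. Let $\ell_i$ be the conditional log-likelihood ratios. Suppose that, for some $\mathcal K>0$ and every $\varepsilon>0$,

$$
\lim_{n\to\infty}\sup_\nu\operatorname{ess\,sup}\mathbb P_\nu\Big(\max_{j\le n}\sum_{i=\nu}^{\nu+j}\ell_i\ge(1+\varepsilon)\mathcal Kn\ \Big|\ X_0,\dots,X_{\nu-1}\Big)=0. \tag{24}
$$

Then $\inf\{\mathrm{WADD}(T):\mathbb E_\infty T\ge\gamma\}\ge(1-o(1))\log\gamma/\mathcal K$ as $\gamma\to\infty$.

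**Theorem VII.1.**

(a) For every $b>0$, $\ \mathrm{WADD}(T_c(b))\le\big(b+2M(1+\tau_Q)\big)/(I-c)$.

(b) For $\gamma>1$ there are $c$ and $b$, depending only on $M,\delta,I,\tau,\gamma$, such that $\mathbb E_\infty[T_c(b)]\ge\gamma$ and
$$
\mathrm{WADD}(T_c(b))\le\frac{\tau+1}{\Psi}\log\gamma+O(1)\qquad(\gamma\to\infty).
$$
If $I=\delta$, then $c=0$.

(c) For every $l$ and all sufficiently small $\lambda$, some pair $(p,q)$ satisfying these assumptions has
$$
\liminf_{\gamma\to\infty}\ \inf_{T:\ \mathbb E_\infty T\ge\gamma}\frac{\mathrm{WADD}(T)}{\log\gamma}\ge(1-O(\lambda))\frac\tau\Psi .
$$
The infimum includes rules that know $p$ and $q$. The implied constant depends only on $\delta/M$ and $I/M$.

*Proof.* (a) The delay is at most the first time $T'$ at which the recentered sum started at $\nu$ reaches $b$. Up to that time, the sum is at most $b+2$. Apply Lemma III.2 to the conditional drift under $Q$, and stop the resulting martingale at $T'\wedge n$. From every starting state this gives $(I-c)\mathbb E[T'\wedge n]\le b+2+2\tau_Q$. Let $n\to\infty$.

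(b) Put

$$
\theta=\frac{\delta+c}{(\tau+1)(1-c^2)},\quad \alpha_+=e^{\theta(1-c)}-1,\quad \alpha_-=1-e^{-\theta(1+c)},\quad \pi_\pm=\frac{1\mp\delta}2 .
$$

For $w=e^{\theta(Z_1-c)}$, convexity gives $1-\mathbb E_\infty w\ge\pi_-\alpha_--\pi_+\alpha_+$. For $z>0$ we have $1/(e^z-1)\ge1/z-1$ and $1/(1-e^{-z})\le1/z+1$. Hence

$$
\frac{\pi_-}{\alpha_+}-\frac{\pi_+}{\alpha_-}\ge\frac{\delta+c}{\theta(1-c^2)}-1=\tau .
$$

It follows that $\tau\alpha_+<1$ and that Lemma V.2 applies. By Lemma V.1, the threshold

$$
b=\frac1\theta\log\Big(\gamma\,\frac{1+\tau\alpha_-}{1-\tau\alpha_+}\Big)
$$

meets the false alarm constraint.

Write $\delta=\sin\vartheta_0$, $I=\sin\vartheta_1$, and $\vartheta=(\vartheta_0+\vartheta_1)/2$. Choose $c=\sin\big((\vartheta_1-\vartheta_0)/2\big)/\cos\vartheta$. Then

$$
\delta+c=\tan\vartheta\cos\vartheta_0,\qquad I-c=\tan\vartheta\cos\vartheta_1,\qquad 1-c^2=\frac{\cos\vartheta_0\cos\vartheta_1}{\cos^2\vartheta}.
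$$

Therefore $\theta(I-c)=\Psi/(\tau+1)$, and (a) gives the claim.

(c) Use a labelled chain with two labels $\pm$. Under $P$, the label is refreshed from $(\pi_+,\pi_-)$ with probability $\beta$, and is otherwise kept. Put $\pi'_\pm=(1\pm I)/2$ and $\beta'=\beta\sqrt{\pi_+\pi_-\pi'_+\pi'_-}$. Under $Q$, label $\pm$ switches with probability $\beta'/\pi'_\pm$. For small $\lambda$, this defines a strictly positive transition matrix with stationary law $\pi'$.

In the Kullback–Leibler rate of the label chains, the two switching terms contribute

$$
\beta'\log\frac{\beta'^2}{\beta^2\pi_+\pi_-\pi'_+\pi'_-}=0 .
$$

The two holding terms contribute

$$
\beta(\pi'_+\pi_-+\pi'_-\pi_+)-2\beta'+O(\beta^2)=\beta\Psi+O(\beta^2).
$$

Give label $\pm$ a pair from Lemma VI.1 with $a_0$ close to $\pm1$ and divergence at most $\varepsilon$. By Pinsker's inequality, the increment equals $\pm1$ with probability close to one under both kernels. Carry out the construction with $\delta$ and $I$ increased slightly, and then make these approximation errors small. Both drift assumptions then hold. By continuity, the full Kullback–Leibler rate satisfies $\mathcal K\le\beta\Psi+O(\beta^2)$.

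The future depends on the past only through one of two labels, so the strong law of large numbers gives (24). Finally, $\beta\le\lambda$ and $1/\beta\ge(1-\lambda)\tau$. Lai's bound completes the proof. ∎

*Remark.* The two theorems of [1] together give the coefficient $(l+2)^2M^2/(\lambda^2\delta I)$ in front of $\log\gamma$. Theorem VII.1 replaces it by $(l/\lambda+1)/\Psi$. The converse (c) concerns $\eta=M$ only. If $\eta<I$ is known, an offset $c\in(\eta,I)$ gives a false alarm bound with no mixing constant, by the usual conditional form of Hoeffding's lemma.

## VIII. Numerical Comparison

The table evaluates the formulas for the exponent at $M=1$, $\delta=1/2$, and $l=1$. For $\eta=0$ these values give $\kappa\approx0.579$.

| $\lambda$ | Bound (1) | Theorem V.3(a) | Upper bound, $\eta=M$ | Theorem V.3(b), $\eta=0$ | $\kappa\sqrt{2/\tau}$ |
|---|---|---|---|---|---|
| $10^{-1}$ | $5.6\times10^{-4}$ | $4.76\times10^{-2}$ | $5.26\times10^{-2}$ | $1.35\times10^{-1}$ | $2.6\times10^{-1}$ |
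| $10^{-2}$ | $5.6\times10^{-6}$ | $4.98\times10^{-3}$ | $5.03\times10^{-3}$ | $4.76\times10^{-2}$ | $8.2\times10^{-2}$ |
| $10^{-4}$ | $5.6\times10^{-10}$ | $5.00\times10^{-5}$ | $5.00\times10^{-5}$ | $4.98\times10^{-3}$ | $8.2\times10^{-3}$ |

## IX. Conclusion

The cost of slow mixing for score-based CUSUM depends on the conditional drift. If only the stationary drift is controlled, the optimal false alarm exponent has order $\lambda/l$. If the sign of the Hyvärinen drift is preserved at each state, it has order $\sqrt{\lambda/l}$. The transition occurs when the bias from truncation and score learning has order $M\sqrt{\lambda/l}$. The constants are exact as $\lambda\to0$. For fixed $\lambda$ we have only the two-sided bounds of Theorem VI.4(a) and (b), and the exact value of $\theta^\star$ remains open.
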